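\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\rewards}{\mathit{rewards}}
\newcommand{\reduce}{\mathit{reduce}(T)}
\newcommand{\jump}[1]{\xrightarrow{#1}}

\begin{document}

\title{A short convergence proof for cycle detection
in navigational reinforcement learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the learning algorithm that reconsiders its action for a state only
when it returns to that state before obtaining reward.
Ameloot and Van den Bussche proved that this algorithm converges under fairness
on every reducible task.
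We derive their theorem from one short lemma, valid for arbitrary tasks: the
states that never become stable form a trap.
A reducible task has no nonempty trap, and this gives both the stability of
states and the termination of trials.
The lemma also lets us describe which fair runs converge on tasks that are not
reducible.
\end{abstract}

\section{Introduction}

In navigational reinforcement learning, an agent is repeatedly placed in a start
state and has to find its way to reward, using actions whose outcomes may be
nondeterministic.
\citet{ameloot_2015} studied a minimal algorithm for this setting, the
\emph{cycle-detection algorithm}.
The agent stores one action per state, and may replace that action only when it
meets the state again within the same trial.
Their main result (Theorem~4.1 of their article) concerns \emph{reducible}
tasks, in which reward can be forced from every state.
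It says that in each fair run on such a task, all trials terminate, and
eventually they contain no cycles before reward.

Our aim is to give a simpler proof of this result, with the same hypotheses and
the same conclusion.
The original proof follows the layers by which states are reduced to reward, and
it does so twice: first for termination, and then for stability.
We instead ask what the set $U$ of states that never become stable looks like in
an \emph{arbitrary} task.
By inspecting two consecutive visits to a state, we find that $U$ is a
\emph{trap}: at a state of $U$, no action gives reward and no action is certain
to leave $U$.
Reward cannot be forced from inside a trap, so in a reducible task $U$ is empty.
Termination then needs no fairness argument of its own, because an infinite
trial would put some state in $U$.

\paragraph{Outline}
Section~\ref{sec:relwork} compares our argument with earlier work, and
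Section~\ref{sec:fundamentals} recalls the definitions.
The entire convergence proof is in Section~\ref{sub:sufficient}.
Section~\ref{sub:arbitrary} adds a consequence for arbitrary tasks,
Section~\ref{sec:example} traces the proof on an example, and
Section~\ref{sec:conclusion} mentions remaining questions.

\section{Related Work}
\label{sec:relwork}

The only earlier proof of the theorem that we know of is the one by
\citet{ameloot_2015}.
It consists of two inductions, in which both base cases and both inductive steps
have their own fairness argument.
The inductive step for stability relies on termination. It introduces special
kinds of chains and trials, and obtains infinitely many of them by a case
distinction on the policies with which trials end.
We keep two ideas from that step: an action stays attached to a state until the
state is revisited, and repeating an earlier move at a revisit causes a revisit
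to the successor state.
Our contribution is to apply these ideas to an arbitrary action, and to
consecutive visits in the run as a whole, without assuming that trials
terminate.
In that form they prove the entire theorem. The induction for termination, the
separate fairness argument for goal states, the special chains and trials, and
the case distinction all become unnecessary.

Traps are a standard tool for games on graphs, where they arise as complements
of attractors, see e.g.~\citet{zielonka_1998}.
The reducible states form the attractor of the goal states, and the same
backward construction yields strong plans in nondeterministic planning
\citep{cimatti_2003}.
\citet[Section~4.3]{ameloot_2015} already note that the non-reducible states
cannot be left reliably. That is a property of the task, whereas our lemma finds
a trap in the behavior of the learner.
Describing the long-run behavior of a system by a closure property is familiar
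from the end components of Markov decision processes \citep{dealfaro_1997}.
There one considers everything that is visited infinitely often. Here it is
essential to count only revisits within a trial.

In later work, \citet{ameloot_2016} show that a different algorithm, based on
numerical values, also learns to avoid cycles without reward on layered tasks.
Our proofs do not rely on any of the results cited in this section.

\section{Navigational Reinforcement Learning}
\label{sec:fundamentals}

We recall the framework of \citet{ameloot_2015}, adding only some vocabulary for
positions in a run.

\subsection{Tasks and Reducibility}

A \emph{task} $T=(Q,Q_0,A,\rewards,\delta)$ consists of nonempty finite sets of
\emph{states} $Q$, \emph{start states} $Q_0\subseteq Q$, \emph{actions} $A$, and
rewarding pairs $\rewards\subseteq Q\times A$, together with a nonempty set of
successors $\delta(q,a)\subseteq Q$ for each state $q$ and action $a$.

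The \emph{layers} of $T$ are the sets
\begin{align*}
  L_1 &= \{q\in Q\mid (q,a)\in\rewards\text{ for some }a\in A\},\\
  L_{i+1} &= L_i\cup\{q\in Q\mid \delta(q,a)\subseteq L_i
             \text{ for some }a\in A\}.
\end{align*}
We write $\reduce$ for their union, and we call $T$ \emph{reducible} if
$\reduce=Q$.

\subsection{Cycle-detection Algorithm}

\paragraph{Configurations and Transitions}
A \emph{configuration} $c=(q,\pi,w)$ consists of a current state $q$, a
\emph{policy} $\pi:Q\to A$, and a \emph{working memory} $w\subseteq Q$.
It is \emph{branching} if $q\in w$.
Its \emph{options} are the pairs $(a,r)$ with $r\in\delta(q,a)$, where $a$ may
be any action if $c$ is branching, and must be $\pi(q)$ otherwise.
Taking option $(a,r)$ gives a \emph{transition} from the \emph{source} $c$ to
the \emph{target} $(r,\pi',w\cup\{q\})$, where $\pi'(q)=a$ and $\pi'$ agrees
with $\pi$ on the other states.
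The transition gives \emph{reward} if $(q,a)\in\rewards$.

\paragraph{Trials and Runs}
A \emph{trial} is a sequence of transitions, each starting at the target of the
previous one, that stops at its first reward and is infinite if there is no
reward.
A \emph{run} consists of infinitely many finite trials, or of finitely many
finite trials and then an infinite one.
Each trial of a run begins in a start state with empty working memory.
The first trial begins with an arbitrary policy, and each later trial inherits
the last policy of its predecessor.
If there are infinitely many trials, each start state must begin infinitely many
of them; we will not need this requirement.

\paragraph{Steps and Visits}
We number the transitions of a run $1,2,\ldots$, continuing across trials, and
we call these positions \emph{steps}.
Let $c_t=(q_t,\pi_t,w_t)$ be the source of step $t$.
We say that step $t$ is a \emph{visit} to $q_t$, and that it is a \emph{revisit}
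if $c_t$ is branching.
Note that $w_t$ is the set of states visited by the earlier steps of the same
trial, and that only visits to $q$ write the policy at $q$.
Hence:
\begin{itemize}
  \item[(V1)] A revisit to $q$ lies in the same trial as the previous visit to
    $q$.
  \item[(V2)] Any other visit to $q$ performs the same action as the previous
    visit to $q$, if there is one.
\end{itemize}

\subsection{Convergence and Fairness}

A state \emph{becomes stable} in a run if it is revisited only finitely often.
The run \emph{converges} if all its trials are finite and all states become
stable.

We call a configuration \emph{recurrent} in a run if it is the source of
infinitely many steps.
The run is \emph{fair} if every option of every recurrent configuration is taken
infinitely often from that configuration.
A task is \emph{learnable under fairness} if each of its fair runs converges.%
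\footnote{\citet{ameloot_2015} phrase stability and fairness in terms of the
non-terminal occurrences of configurations. These occurrences are exactly the
sources of steps, so the definitions agree.}

\section{Results}
\label{sec:results}

\subsection{Sufficient Condition for Convergence}
\label{sub:sufficient}

\begin{definition}
A set $V\subseteq Q$ is a \emph{trap} if for all $q\in V$ and all $a\in A$,
\[
  (q,a)\notin\rewards \qquad\text{and}\qquad \delta(q,a)\cap V\neq\emptyset.
\]
\end{definition}

Intuitively, a state that never becomes stable tries every action, and holds on
to each action until that action has led into a cycle.
At that moment the agent may set out on the same cycle again, so the next state
on the cycle cannot become stable either.

\begin{lemma}
\label{lem:trap}
In a fair run on any task, the set $U$ of states that do not become stable is a
trap.
\end{lemma}
\begin{proof}
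Let $q\in U$ and $a\in A$.
The number of configurations is finite, so after some step $N$ all sources are
recurrent.
There is a revisit to $q$ after $N$, and action $a$ is available there.
By fairness, some visit to $q$ after $N$ therefore performs $a$.
Let $t$ be the first revisit to $q$ strictly after that visit, and let $s$ be
the last visit to $q$ before $t$.
By (V2), the visits to $q$ keep performing $a$ until $t$, so step $s$ takes an
option $(a,r)$ with $r\in\delta(q,a)$.

By (V1), steps $s$ and $t$ lie in the same trial.
So this trial does not end at $s$, which gives $(q,a)\notin\rewards$.
Also $r\in w_t$, because step $s+1$ visits $r$, and that step either precedes
$t$ in the trial or is the revisit $t$ itself.
Now $c_t$ is branching and recurrent, so by fairness the option $(a,r)$ is taken
from $c_t$ infinitely often.
Each time, the trial continues and its next step is a revisit to $r$.
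Hence $r\in\delta(q,a)\cap U$.
\end{proof}

\begin{theorem}[\citealp{ameloot_2015}]
\label{theo:main}
If a task is reducible, then it is learnable under fairness.
\end{theorem}
\begin{proof}
Consider a fair run, and let $U$ be the trap of Lemma~\ref{lem:trap}.
No state of $U$ has a rewarding action, so $U$ is disjoint from $L_1$.
If $U$ is disjoint from $L_i$, then every action at a state of $U$ has a
successor outside $L_i$, so $U$ is also disjoint from $L_{i+1}$.
Therefore
\begin{equation}
  U\cap\reduce=\emptyset. \tag{$*$}\label{eq:disjoint}
\end{equation}
Since $\reduce=Q$, all states become stable.
The run thus contains only finitely many revisits.
A trial has at most $|Q|$ steps that are not revisits, so all trials are finite.
\end{proof}

\subsection{Convergence on Arbitrary Tasks}
\label{sub:arbitrary}

We obtained \eqref{eq:disjoint} without assuming that the task is reducible.
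So the states of $\reduce$ become stable in every fair run on every task, even
when the run does not converge.
This lets us confirm a suggestion of \citet[Section~4.3]{ameloot_2015}, namely,
that a run has to learn to stay away from the other states.

\begin{proposition}
\label{prop:runs}
A fair run on a task $T$ converges if and only if only finitely many of its
steps visit a state outside $\reduce$.
\end{proposition}
\begin{proof}
Let $Z=Q\setminus\reduce$.
If only finitely many steps visit $Z$, then the states of $Z$ become stable, and
by \eqref{eq:disjoint} so do all others.
As in the proof of Theorem~\ref{theo:main}, all trials are then finite.

Conversely, suppose that infinitely many steps visit $Z$.
Among the recurrent configurations $(q,\pi,w)$ with $q\in Z$, choose one that
maximizes $|w|$.
Since $q$ lies in no layer, we have $(q,\pi(q))\notin\rewards$, and there is
some $r\in\delta(q,\pi(q))\cap Z$.
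By fairness, $(r,\pi,w\cup\{q\})$ is recurrent as well.
Maximality now gives $q\in w$, so $q$ does not become stable.
\end{proof}

\section{Example}
\label{sec:example}

The proof of Lemma~\ref{lem:trap} uses fairness twice: to try an action, and to
repeat a move.
The unfair run of \citet[Example~4.4]{ameloot_2015} shows that the first use
alone is not enough.
Its task has states $1,2,3$, start state $1$, and actions $a,b$, with reward for
both actions at state $3$ and nowhere else.
We have $\delta(1,a)=\delta(2,a)=\{1,3\}$ and $\delta(1,b)=\{2\}$, and the
remaining successor sets equal $\{3\}$.
This task is reducible, as witnessed by action $b$.

The run begins with action $a$ stored at every state, and alternates between the
two trials
\[
  1\jump{a}1\jump{b}2\jump{a}3\jump{a}3
  \qquad\text{and}\qquad
  1\jump{b}2\jump{a}1\jump{a}3\jump{a}3,
\]
of which we display only the states and actions.
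Here $U=\{1\}$, and both actions are tried infinitely often at state $1$.
Yet $U$ is not a trap, because $\delta(1,b)=\{2\}$.

Let us follow the proof for state $1$ and action $b$, beginning at the visit
that performs $b$ in the left trial.
Then $s$ and $t$ are the first and third steps of the subsequent right trial,
and $r=2\in w_t$.
A fair run would have to take option $(b,2)$ from $c_t$ infinitely often, and
thereby keep revisiting state $2$.
This run always takes option $(a,3)$ instead.

\section{Conclusion and Further Work}
\label{sec:conclusion}

We have shown that under fairness the states at which the cycle-detection
algorithm keeps learning form a trap, and that convergence on reducible tasks
follows directly.
Two questions of \citet{ameloot_2015} might benefit from this viewpoint.

\paragraph{Learnable Tasks}
By Proposition~\ref{prop:runs}, a task is learnable under fairness exactly when
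no fair run visits the non-reducible states infinitely often.
It remains to express this condition in terms of the task graph alone.

\paragraph{Speed of Convergence}
Both uses of fairness in Lemma~\ref{lem:trap} concern a single choice at a
revisit.
When actions and successors are drawn at random, one could try to replace these
uses by probability estimates, in order to bound the expected number of
revisits.

\end{document}
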